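# Log-Domain Smoothing and Concavity: A Short Proof of Geometry-Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the empirical score is a simple model for the way diffusion models generalise. Farghly, Potaptchik, Howard, Deligiannidis and Pidstrigach showed that, for data on a manifold, the result is close in Rényi divergence to that of smoothing only along the manifold. We give a short proof of their theorem. After a quadratic is subtracted, the rescaled negative log-density is concave on every normal line and nonnegative up to the reach, so its slope is small. A single Gaussian integral handles the region far from the manifold. The proof gives a deterministic inequality valid for every dataset, and improves the sample-size term from $N^{-1/d^*}$ to $N^{-2/d^*}$. The original argument uses two descriptions of the adapted kernel, which differ beyond the reach. For the one with which it computes, we prove the full statement. For the other, we prove the same bound with a minimal sample size that depends on the Rényi order, and show that this dependence cannot be removed.

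## 1 Introduction: Smoothing, manifolds and concavity

A diffusion model that learns the empirical score exactly can only return its training data, so its ability to generalise must come from regularisation. Farghly et al. (2025) model this regularisation as smoothing of the log-density, and ask whether it respects the geometry of the data.

Let $x_1,\dots,x_N$ be independent samples from a distribution $\mu_{\rm data}$ on a $d^*$-dimensional manifold $\mathcal M\subset\mathbb R^d$. Start the process $dX_t=-\alpha X_t\,dt+\sqrt2\,dB_t$, with $\alpha\ge0$, from their empirical measure. At time $\epsilon>0$ it has density

$$\hat p_\epsilon=\frac1N\sum_{i=1}^N\mathcal N(z_i,\sigma^2I_d),\qquad z_i=\mu_\epsilon x_i,\quad \mu_\epsilon=e^{-\alpha\epsilon},\quad \sigma^2=\frac{1-\mu_\epsilon^2}{\alpha},$$

with $\sigma^2=2\epsilon$ if $\alpha=0$. Its *log-domain smoothing* by a probability kernel $k$ is the density

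$$\hat p^k_\epsilon(x)\propto\exp\Big(\int\log\hat p_\epsilon(y)\,k_x(dy)\Big).$$

The main theorem of Farghly et al. (2025, Theorem 3.6) compares $\hat p^k_\epsilon$ with $\hat p_\epsilon^{k^{\mathcal M}}$, where $k^{\mathcal M}$ is a version of $k$ that smooths only parallel to the manifold. Their proof perturbs a log-sum-exp term by term, dividing the data according to two random radii. It then derives a concentration inequality from Weyl's tube formula, and integrates this to bound two exponential moments.

Our proof has three short steps.

1. Near the manifold, the log-density ratio is bounded by comparing chords of one concave function of a real variable.
2. Far from the manifold, we change measure to the Gaussian mixture $\hat p_\epsilon$, under which the required moment has an explicit bound.
3. The data enter these two steps through a single number $h$, which a net and a Chernoff bound control at the end.

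There is no partition of the data, no tube formula and no concentration inequality for the smoothed measure. The geometric inputs are two classical facts about the reach, stated in Appendix A.1.

Section 2 explains the idea and Section 3 states the theorem. Section 4 resolves an ambiguity in the definition of $k^{\mathcal M}$, under one reading of which the original statement needs a correction. Appendices B and C contain the complete proof of the theorem.

## 2 The log-density is a squared soft distance

### 2.1 A soft distance to the data

The points $z_i$ lie on $\Sigma:=\mu_\epsilon\mathcal M$. Write $\rho(y)=\operatorname{dist}(y,\Sigma)$, and define $\phi\ge0$ and $h\ge0$ by

$$\phi(y)^2=-2\sigma^2\log\Big(\frac1N\sum_{i=1}^Ne^{-\|y-z_i\|^2/2\sigma^2}\Big),\qquad h=\sup_\Sigma\phi. \tag{1}$$

Thus $\hat p_\epsilon\propto e^{-\phi^2/2\sigma^2}$. As $\sigma\to0$, the function $\phi$ tends to the distance to the nearest data point, so $h$ measures the largest gap in the data. Like a true distance function, $\phi$ is 1-Lipschitz and $\phi^2-\|\cdot\|^2$ is concave (Lemma B.1). Also $\phi\ge\rho$.

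### 2.2 The reach controls the slope along normal lines

Given $a\in\Sigma$ and a unit normal vector $n$ at $a$, put

$$g_{a,n}(t)=\phi(a+tn)^2-t^2. \tag{2}$$

This function is concave, and $g_{a,n}(0)\le h^2$. If $\Sigma$ has reach at least $\tau$, then $\rho(a+tn)=|t|$ on $[-\tau,\tau]$, so $g_{a,n}\ge0$ there. A concave function that was steep near $0$ would become negative before one end of this interval. Its slope near $0$ is therefore $O(h^2/\tau)$.

In other words, $\log\hat p_\epsilon$ equals $-t^2/2\sigma^2$ along each normal line, up to an almost constant term. The adapted kernel leaves the mean of this quadratic unchanged.

## 3 Geometry-adaptivity from concavity

Every $y\in\mathbb R^d$ can be written as $y=\Pi(y)+\rho(y)n(y)$, where $\Pi(y)$ is a nearest point of $\Sigma$ and $n(y)$ is a unit normal at $\Pi(y)$. Where there is a choice, fix any measurable one. For $Y\sim k_x$, the *manifold-adapted kernel* is

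$$k_x^{\mathcal M}=\operatorname{law}(\tilde Y),\qquad\tilde Y=\Pi(Y)+r(x)\,n(Y),\qquad r(x)=\mathbb E[\rho(Y)^2]^{1/2}. \tag{3}$$

This is the formula with which Farghly et al. (2025) compute; see the proof of their Lemma D.1. Within the reach, $\tilde Y$ is the projection of $Y$ onto the level set $\{\rho=r(x)\}$, which is how they introduce it. Section 4 treats that description.

### 3.1 Warm-up: flat manifolds

If $\Sigma$ is a proper affine subspace, then $g_{a,n}$ is concave and nonnegative on all of $\mathbb R$, and so it is constant. Consequently

$$\mathbb E\phi(Y)^2-\mathbb E\phi(\tilde Y)^2=\mathbb E\rho(Y)^2-r(x)^2=0,$$

and the two smoothed log-densities coincide. The curved case is a quantitative version of this calculation.

### 3.2 Manifolds of positive reach

We work under the assumptions of Farghly et al. (2025).

**Assumption 3.1.** $\mathcal M$ is a smooth compact $d^*$-dimensional submanifold without boundary. With respect to its volume measure, $\mu_{\rm data}$ has a density bounded below by $c_\mu>0$.

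**Assumption 3.2.** $\mathcal M$ has reach at least $\tau>0$: each point at distance less than $\tau$ from $\mathcal M$ has exactly one nearest point in $\mathcal M$.

**Assumption 3.3.** For every $x\in\mathbb R^d$ and $Y\sim k_x$, the variable $\operatorname{dist}(Y,\mathcal M)-\operatorname{dist}(x,\mathcal M)$ has $L^2$ norm at most $K$ and $L^\infty$ norm at most $K_{\max}$.

We take $0<K\le K_{\max}$. This loses nothing: replacing $K$ by $\min\{K,K_{\max}\}$ strengthens the conclusion below, and the original statement admits no $\epsilon$ when $K=0$. Set

$$v=c_\mu\Big(\frac{\tau}{8\sqrt{d^*}}\Big)^{d^*},\qquad N_{\min}=\frac{16}{v}\log\frac{32}{v\delta},\qquad\epsilon_{\max}=\min\Big\{\frac{\tau^2}{400d},\frac{K}{4\alpha R}\Big\}, \tag{4}$$

where $R=\tau+\max_{x\in\mathcal M}\|x\|$. The second entry of $\epsilon_{\max}$ is absent if $\alpha=0$. Appendix A.2 compares these thresholds with the original ones.

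**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold with $K_{\max}<\tau/96$. Let $\delta\in(0,1]$, $N\ge N_{\min}$ and $\epsilon\le\epsilon_{\max}$, and put $L=8\log(2N/\delta)$. With probability at least $1-\delta$, for all $q\in[1,1+\tau/(96K)]$,*

$$D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\big\|\hat p_\epsilon^k\big)\le C\,\frac K\tau\Big(d^*+1+\log\frac{2}{c_\mu\epsilon^{d^*/2}}+\frac{d^*}{\epsilon}\Big(\frac{L}{c_\mu N}\Big)^{2/d^*}\Big), \tag{5}$$

*where $C$ is an absolute constant. In particular, up to logarithmic factors,*

$$D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\big\|\hat p_\epsilon^k\big)\lesssim\frac K\tau\max\Big\{d^*+1,\ (c_\mu^2N)^{-1/d^*}\epsilon^{-1}\Big\}. \tag{6}$$

Inequality (6) is the original conclusion, with the same range of $q$ and the same condition on $K_{\max}$. When $d^*=0$, read $v=c_\mu$ and omit the terms containing $N$.

The theorem follows from a statement with no randomness and no assumption on how the data are spread.

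**Proposition 3.5.** *Let $\Sigma$ be a smooth compact submanifold without boundary, and let $z_1,\dots,z_N\in\Sigma$ be arbitrary. Suppose that Assumptions 3.2 and 3.3 hold with $\Sigma$ in place of $\mathcal M$, that $K\le K_{\max}\le\tau/48$, and that $\sigma^2d\le\tau^2/96$. Then, for $1\le q\le\tau/(24K)$,*

$$D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\big\|\hat p_\epsilon^k\big)\le\frac{96K}{\tau}\Big(1+\frac{22h^2}{\sigma^2}\Big).$$

## 4 Revisiting the adapted kernel: projections beyond the reach

Let $k'_x$ be the law of a measurably chosen nearest point $Y'$ to $Y\sim k_x$ in the level set $\{\rho=r(x)\}$. Farghly et al. (2025) identify $Y'$ with $\tilde Y$. This is valid within the reach (Lemma D.1 below). Further out, the normal ray through $Y$ may meet the medial axis before it attains height $r(x)$, and then $Y'$ can be far from $Y$. Our argument covers this kernel too.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold with $K_{\max}<\tau/96$, and fix $q\in[1,1+\tau/(96K)]$ and $\delta\in(0,1]$. Let $N$ be at least the threshold $N_{\min}$ of (4), computed with $\tau/(64\sqrt q)$ in place of $\tau$. Let $\epsilon\le\min\{\epsilon_{\max},\epsilon_1\}$, where $\epsilon_1>0$ depends only on $d,d^*,\tau,c_\mu,K$. Then, with probability at least $1-\delta$, (5) and (6) hold with $k'$ in place of $k^{\mathcal M}$.*

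For bounded orders, such as $q=1$ or $q=2$, the required sample size keeps its form. For larger orders it grows with $q$, and some growth is necessary.

**Proposition 4.2.** *There are $\mathcal M\subset\mathbb R^2$ and $\mu_{\rm data}$ satisfying Assumptions 3.1 and 3.2 with $\tau=1$, and kernels satisfying Assumption 3.3 with $K_{\max}=K$ for every $K\in(0,1/96)$, with the following property. Take $\alpha=0$, $\epsilon=K^3$ and $q=1+1/(96K)$. For every fixed $N$, with probability at least $5/9$,*

$$\liminf_{K\to0}\ \epsilon\,D_q\big(\hat p^{k'}_\epsilon\big\|\hat p^k_\epsilon\big)>0.$$

In this example $\epsilon$ is eventually below the original $\epsilon_{\max}$, which is of order $K^2$. Yet $\epsilon$ times the right-hand side of (6) tends to zero, logarithmic factors included. So for $k'$, no sample-size threshold independent of $q$ and $K$ gives (6) on the whole range of orders. The original statement should therefore be read with the kernel (3), or amended as in Theorem 4.1.

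## 5 Discussion

### 5.1 Related work

The theorem and the adapted kernel are due to Farghly et al. (2025), whose proof is the only earlier one we know. We keep several of its ideas: the cancellation produced by the choice of $r(x)$, the bound $\|\rho(Y)-r(x)\|_{L^2}\le2K$, the reduction of the divergence to an exponential moment, and the separate treatment of points far from the manifold. What we use of these is proved again below. Our contribution is the concavity argument and the change of measure, which replace their Lemmas D.1, D.3 and D.4 and the moment calculations of their Appendix D.3.

The properties of $\phi$ are not new. Lipschitz functions with semiconcave square are central to the work of Chazal et al. (2011) on distance-like functions, and Phillips et al. (2015) construct such a function from Gaussian kernels. The Lipschitz property of $\phi$ is equivalent to a score bound from empirical Bayes theory (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). The net argument of Lemma B.3 is standard in manifold learning (Niyogi et al., 2008).

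Score smoothing is also studied by Scarvelis et al. (2025), Chen (2025), Gabriel et al. (2025) and Zhou et al. (2026). For the population measure, Azangulov et al. (2024) bound the score near a manifold, while Li and Yao (2026) and Brosse and Dalalyan (2026) give small-noise expansions of the log-density. Lemma B.2 is cruder than such an expansion, but it holds for every empirical measure and every noise level.

### 5.2 Limitations and further questions

We have not optimised the constants or proved a lower bound matching (5). We do not treat data lying off the manifold, the subject of Theorem 4.1 of Farghly et al. (2025). As in that work, $\hat p_\epsilon^k$ is a proxy for the output of a diffusion model, and the reverse dynamics are not analysed.

### 5.3 Conclusion

Log-domain smoothing adapts to a manifold because a concave function that stays nonnegative on a long interval cannot be steep where it is small. The reach gives the length of the interval, and the gaps in the data give the size of the function.

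## References

I. Azangulov, G. Deligiannidis and J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, 2024.

N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

Z. Chen. On the interpolation effect of score smoothing. arXiv preprint, 2025.

T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis and J. Pidstrigach. Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

F. Gabriel, F. Ged, M. H. Veiga and E. Schertzer. Kernel-smoothed scores for denoising diffusion: A bias-variance study. arXiv preprint, 2025.

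W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37:1647–1684, 2009.

R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39:419–441, 2008.

J. M. Phillips, B. Wang and Y. Zheng. Geometric inference on kernel density estimates. In *Symposium on Computational Geometry*, 2015.

S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 48:738–762, 2020.

C. Scarvelis, H. Sáez de Ocáriz Borde and J. Solomon. Closed-form diffusion models. *Transactions on Machine Learning Research*, 2025.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60:3797–3820, 2014.

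X. Zhou, J. Zhang and S. J. Wright. Smoothing the score function to enhance generalization in diffusion models. arXiv:2601.19285, 2026.

## A Notation and background

### A.1 Standard facts

In the appendices we write $m=d^*$, $B_s(a)$ for the open Euclidean ball, and $\omega_m$ for the volume of the unit ball in $\mathbb R^m$.

For positive densities $P,Q$ and $q>1$, the Rényi divergence is $D_q(P\|Q)=\frac1{q-1}\log\mathbb E_Q[(P/Q)^q]$, and $D_1$ is the Kullback–Leibler divergence. It is nondecreasing in $q$ (van Erven and Harremoës, 2014).

The next two facts hold for any smooth compact $m$-dimensional submanifold $\Sigma$ without boundary and with reach at least $\tau$.

**Fact A.1** (Federer, 1959, Theorem 4.18). *If $a,b\in\Sigma$ and $n$ is a unit normal at $a$, then $|\langle n,b-a\rangle|\le\|b-a\|^2/(2\tau)$.*

Expanding the square gives $\|a+tn-b\|^2\ge t^2$ for $|t|\le\tau$. Hence

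$$\rho(a+tn)=|t|\qquad\text{for }|t|\le\tau. \tag{7}$$

**Fact A.2** (Niyogi et al., 2008, Lemma 5.3). *If $a\in\Sigma$ and $0<s\le\tau/4$, then $\operatorname{vol}(\Sigma\cap B_s(a))\ge\omega_ms^m\big(1-s^2/(4\tau^2)\big)^{m/2}$.*

The unit ball contains a cube of side $2/\sqrt m$. Under Assumptions 3.1 and 3.2 we therefore have

$$\mu_{\rm data}(B_s(a))\ge c_\mu(s/\sqrt m)^m\qquad\text{for }a\in\mathcal M,\ 0<s\le\tau/4. \tag{8}$$

### A.2 The thresholds

This subsection is not used in the proofs. The original $\epsilon_{\max}$ is at most $K_{\max}^2/(2d)$, which is smaller than $\tau^2/(400d)$. The entry $K/(4\alpha R)$ in (4) serves only to transfer Assumptions 3.2 and 3.3 from $\mathcal M$ to $\mu_\epsilon\mathcal M$ when $\alpha>0$. The original proof makes this transfer implicitly.

With $w_0=c_\mu(\tau/64)^m$, the original sample-size threshold is

$$64\,w_0^{-2}\max\big\{144\log(2^{m+1}/w_0),\ \tfrac12\log(1/\delta)\big\}.$$

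Since $v\le1$ by (8), this is at least our $N_{\min}$ whenever $w_0\le v$, that is, for $m\le64$. In higher dimensions a normalisation matters. The original threshold rests on the ball-mass bound $c_\mu s^m$ (their Lemma C.5), which leaves out the factor $\omega_m$. Restoring it replaces $w_0$ by $\omega_mw_0$. As $\omega_m\le(2\pi e/m)^{m/2}$, we have $\omega_mw_0\le v$, so our threshold is then the smaller one in every dimension.

## B Lemmata

### B.1 The soft distance

**Lemma B.1.** *The function $\phi$ is 1-Lipschitz, $\phi^2-\|\cdot\|^2$ is concave, and $\rho\le\phi\le\rho+h$.*

*Proof.* We use the Gibbs variational formula

$$\phi(y)^2=\min_\pi\sum_i\pi_i\big(\|y-z_i\|^2+2\sigma^2\log(N\pi_i)\big),$$

where $\pi$ ranges over probability vectors. It is Jensen's inequality, with equality at $\pi_i\propto e^{-\|y-z_i\|^2/2\sigma^2}$.

For fixed $\pi$, the sum equals $\|y-\sum_i\pi_iz_i\|^2+c_\pi$. Here $c_\pi\ge0$, being a variance plus a multiple of a relative entropy. So $\phi$ is a minimum of 1-Lipschitz functions, and $\phi^2-\|\cdot\|^2$ is a minimum of affine functions.

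Finally, $\|y-z_i\|\ge\rho(y)$ for all $i$ gives $\phi\ge\rho$, and $\phi(y)\le\phi(\Pi(y))+\rho(y)\le h+\rho(y)$. ∎

### B.2 Concavity along normal lines

**Lemma B.2.** *Let $\Sigma$ have reach at least $\tau$, and let $g=g_{a,n}$ be as in (2). Then $g(t)\le(1+t/\tau)h^2$ for all $t\ge0$, and $g$ is $(4h^2/\tau)$-Lipschitz on $[0,3\tau/5]$.*

*Proof.* Since $\|a+tn\|^2-t^2$ is affine in $t$, Lemma B.1 shows that $g$ is concave. We have $g(0)\le h^2$, and $g(\pm\tau)\ge0$ by (7) and $\phi\ge\rho$. Chord slopes of a concave function decrease, so for $0\le t_1<t_2$,

$$\frac{g(t_2)-g(t_1)}{t_2-t_1}\le\frac{g(0)-g(-\tau)}{\tau}\le\frac{h^2}{\tau}.$$

Taking $t_1=0$ proves the first claim. If also $t_2\le3\tau/5$, then $g(t_2)\le8h^2/5$, and

$$\frac{g(t_2)-g(t_1)}{t_2-t_1}\ge\frac{g(\tau)-g(t_2)}{\tau-t_2}\ge-\frac{8h^2/5}{2\tau/5}=-\frac{4h^2}{\tau}.\qquad∎$$

### B.3 Gaps in a random sample

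**Lemma B.3.** *Let Assumptions 3.1 and 3.2 hold, with $N\ge N_{\min}$ and $\epsilon\le\tau^2/(400d)$. Put $s=\sqrt m\,\max\{\sqrt\epsilon,(L/(c_\mu N))^{1/m}\}$, with $s=0$ if $m=0$. Then $L\le2^{-m}N$ and $s\le\tau/8$, and with probability at least $1-\delta$,*

$$h^2\le9\mu_\epsilon^2s^2+2\sigma^2\log\frac{2}{c_\mu\epsilon^{m/2}}.$$

*Proof.* Using $\log u\le u$ and $N\ge N_{\min}$,

$$L=8\log\frac{Nv}{16}+8\log\frac{32}{v\delta}\le Nv.$$

With the bound on $\epsilon$, this gives $s\le\tau/8$. Applying (8) at radius $\tau/4$ gives $2^mv\le1$, so $L\le2^{-m}N$.

Let $m\ge1$ and $w=c_\mu(s/\sqrt m)^m=\max\{c_\mu\epsilon^{m/2},L/N\}$. Choose a maximal $2s$-separated subset of $\mathcal M$. The balls of radius $s$ about its points are disjoint and have mass at least $w$ by (8). There are therefore at most $1/w\le N$ of them. By the multiplicative Chernoff bound, each contains fewer than $Nw/2$ samples with probability at most $e^{-Nw/8}\le\delta/(2N)$.

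So with probability at least $1-\delta$, every $a\in\mathcal M$ has at least $Nw/2$ samples within distance $3s$. Keeping only these terms in (1) gives $\phi(\mu_\epsilon a)^2\le9\mu_\epsilon^2s^2+2\sigma^2\log(2/w)$.

If $m=0$, use the points of $\mathcal M$ in place of the balls, with $w=c_\mu=v$. ∎

## C Proofs of the main results

In C.1–C.3 we assume the hypotheses of Proposition 3.5. For $Y\sim k_x$, put

$$F(x)=\|\phi(Y)\|_{L^2},\qquad\tilde F(x)=\|\phi(\tilde Y)\|_{L^2},\qquad\eta=K+h.$$

Then $Q:=\hat p_\epsilon^k\propto e^{-F^2/2\sigma^2}$ and $\hat p_\epsilon^{k^{\mathcal M}}\propto e^{-\tilde F^2/2\sigma^2}$. Functions written without an argument are evaluated at $x$.

### C.1 Pointwise bounds

**Lemma C.1.** *For every $x$,*

$$|F^2-\phi^2|\le2\eta(\rho+\eta),\qquad|F^2-\tilde F^2|\le4K(\rho+\eta). \tag{9}$$

*If $\rho(x)\le\tau/2$, then also*

$$|F^2-\tilde F^2|\le8Kh^2/\tau. \tag{10}$$

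*Proof.* The triangle inequality in $L^2$ gives $|r-\rho|\le K$, and hence

$$\|Y-\tilde Y\|_{L^2}=\|\rho(Y)-r\|_{L^2}\le2K.$$

By Lemma B.1 and $\rho(\tilde Y)\le r$,

$$\rho\le\phi\le\rho+h,\qquad r\le F\le r+h,\qquad\tilde F\le r+h.$$

So $\phi$, $F$ and $\tilde F$ are all at most $\rho+\eta$, and $|F-\phi|\le\eta$. Since $\phi$ is 1-Lipschitz, $|F-\tilde F|\le2K$. This proves (9).

If $\rho(x)\le\tau/2$, then $\rho(Y)$ and $r$ lie in $[0,3\tau/5]$ almost surely. Let $g=g_{\Pi(Y),n(Y)}$. Since $\mathbb E\rho(Y)^2=r^2$, Lemma B.2 gives

$$|F^2-\tilde F^2|=\big|\mathbb E[g(\rho(Y))-g(r)]\big|\le\frac{4h^2}{\tau}\cdot2K.\qquad∎$$

As $\Sigma$ is compact and $\phi\ge\rho$, (9) also shows that both smoothed densities are normalisable.

### C.2 Changing measure to the Gaussian mixture

**Lemma C.2.** *Let $\lambda\ge2$ and $\kappa\ge0$. Suppose that a measurable function $f$ satisfies*

$$|f|\le\kappa\ \text{ on }\{\rho\le\tau/2\},\qquad\lambda|f|\le\frac{\tau(\rho+\eta)}{12\sigma^2}\ \text{ on }\{\rho>\tau/2\}.$$

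*Then the density $P\propto e^fQ$ satisfies*

$$D_\lambda(P\|Q)\le4\kappa+\frac4\lambda\log(1+T),\qquad T=\exp\Big(\frac{21h^2-\tau^2/320}{\sigma^2}\Big).$$

*Proof.* Jensen's inequality gives $(\mathbb E_Qe^f)^{-\lambda}\le\mathbb E_Qe^{-\lambda f}$. Therefore

$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log\frac{\mathbb E_Qe^{\lambda f}}{(\mathbb E_Qe^f)^\lambda}\le\frac4\lambda\log\mathbb E_Qe^{\lambda|f|}.$$

The set $\{\rho\le\tau/2\}$ contributes at most $e^{\lambda\kappa}$ to the last expectation. It suffices to show that its complement contributes at most $T$.

A sample from $\hat p_\epsilon$ has the form $z_I+\sigma\xi$ with $\xi$ standard Gaussian, so its distance to $\Sigma$ is at most $\sigma\|\xi\|$. Hence

$$\mathbb E_{\hat p_\epsilon}\rho\le\sigma\sqrt d\le\tau/2,\qquad\mathbb E_{\hat p_\epsilon}e^{3\rho^2/8\sigma^2}\le\mathbb Ee^{3\|\xi\|^2/8}=2^d. \tag{11}$$

Write $Q=\hat p_\epsilon W/\mathbb E_{\hat p_\epsilon}W$, where $W=e^{(\phi^2-F^2)/2\sigma^2}$. By (9), $\sigma^2|\log W|\le\eta(\rho+\eta)$. Jensen's inequality and (11) then give $\sigma^2\log\mathbb E_{\hat p_\epsilon}W\ge-\eta(\tau/2+\eta)$.

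On $\{\rho>\tau/2\}$ we have $\eta\le h+\rho/24$, and so

$$\begin{aligned}\sigma^2\log\frac{e^{\lambda|f|}Q}{\hat p_\epsilon}&\le\Big(2\eta+\frac\tau{12}\Big)(\rho+\eta)\le\Big(2h+\frac\rho4\Big)\Big(h+\frac{25\rho}{24}\Big)\\&\le21h^2+\frac{\rho^2}{3}\le21h^2-\frac{\tau^2}{96}+\frac{3\rho^2}{8}.\end{aligned}$$

The third inequality uses $h\rho\le8h^2+\rho^2/32$. Integrating against $\hat p_\epsilon$ with (11), and using $d\log2\le0.7\,\tau^2/(96\sigma^2)$, we obtain

$$\int_{\rho>\tau/2}e^{\lambda|f|}Q\le2^d\exp\Big(\frac{21h^2-\tau^2/96}{\sigma^2}\Big)\le T.\qquad∎$$

### C.3 Proof of Proposition 3.5

Take $f=(F^2-\tilde F^2)/(2\sigma^2)$, so that $P=\hat p_\epsilon^{k^{\mathcal M}}$. By Lemma C.1, the hypotheses of Lemma C.2 hold with $\lambda=\tau/(24K)\ge2$ and $\kappa=4Kh^2/(\tau\sigma^2)$. Since $\log(1+T)\le1+21h^2/\sigma^2$, every $q\in[1,\lambda]$ satisfies

$$D_q(P\|Q)\le D_\lambda(P\|Q)\le\frac{16Kh^2}{\tau\sigma^2}+\frac{96K}\tau\Big(1+\frac{21h^2}{\sigma^2}\Big)\le\frac{96K}\tau\Big(1+\frac{22h^2}{\sigma^2}\Big).\qquad∎$$

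### C.4 Proof of Theorem 3.4

We first pass from $\mathcal M$ to $\Sigma$. The condition $\alpha\epsilon R\le K/4$ gives $\mu_\epsilon\ge3/4$ and $|\rho-\operatorname{dist}(\cdot,\mathcal M)|\le(1-\mu_\epsilon)R\le K/4$. So $\Sigma$ satisfies Assumptions 3.2 and 3.3 with

$$\tau'=\tfrac34\tau,\qquad K'=\tfrac32K,\qquad K'_{\max}=\tfrac32K_{\max}\le\tau'/48. \tag{12}$$

We have $2\epsilon\mu_\epsilon^2\le\sigma^2\le2\epsilon$, so $\sigma^2d\le\tau^2/200\le\tau'^2/96$. Also $\tau'/(24K')=\tau/(48K)\ge1+\tau/(96K)$. Proposition 3.5 therefore applies to every $q$ in the stated range. Combined with Lemma B.3, it gives, with probability at least $1-\delta$,

$$D_q\le\frac{192K}{\tau}\Big(1+\frac{22h^2}{\sigma^2}\Big),\qquad\frac{h^2}{\sigma^2}\le\frac{9s^2}{2\epsilon}+2\log\frac2{c_\mu\epsilon^{m/2}}. \tag{13}$$

Substituting the value of $s$ proves (5).

To deduce (6), note that the logarithm in (5) is at most $m+1$ times a logarithmic factor. The last term in (5) equals $\theta\,(c_\mu^2N)^{-1/m}\epsilon^{-1}$, where $\theta=m(L^2/N)^{1/m}$. From $1\le L\le2^{-m}N$ we get $m\le\log_2N\le L$ and $L^2/N\le L$. Hence $\theta\le L^2$, which is a logarithmic factor. In fact $\theta\to0$ as $N\to\infty$. ∎

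## D Proofs for the nearest-point kernel

### D.1 Proof of Theorem 4.1

**Lemma D.1.** *Let $\Sigma$ have reach at least $\tau$, and let $\rho(y)<\tau$ and $0\le r<\tau$. If $y'$ is a nearest point to $y$ in $\{\rho=r\}$, then $y=a+\rho(y)n$ and $y'=a+rn$ for some $a\in\Sigma$ and some unit normal $n$ at $a$.*

*Proof.* By (7), the point $\Pi(y)+rn(y)$ lies in the level set. Its distance from $y$ is $|\rho(y)-r|$, which is the least possible because $\rho$ is 1-Lipschitz. So $\|y-y'\|=|\rho(y)-\rho(y')|$. Label $y,y'$ as $u,u'$ so that $\rho(u)\le\rho(u')$, and let $a=\Pi(u)$. Then

$$\rho(u')\le\|u'-a\|\le\|u'-u\|+\|u-a\|=\rho(u').$$

Thus $a$ is also nearest to $u'$, and $u$ lies on the segment from $a$ to $u'$. ∎

*Proof of Theorem 4.1.* First assume the hypotheses of Proposition 3.5, together with

$$h\le\tau/(120\sqrt q). \tag{14}$$

Let $f=(F^2-\mathbb E\phi(Y')^2)/(2\sigma^2)$, so that $\hat p^{k'}_\epsilon\propto e^fQ$. On $\{\rho\le\tau/2\}$, Lemma D.1 shows that the proof of (10) applies to $Y'$. This gives $|f|\le\kappa:=4Kh^2/(\tau\sigma^2)$ there.

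Lemma B.1 and the first claim of Lemma B.2 give $0\le\phi^2-\rho^2\le(1+\rho/\tau)h^2$ on all of $\mathbb R^d$. Since $\rho(Y')^2=r^2=\mathbb E\rho(Y)^2$, both $F^2$ and $\mathbb E\phi(Y')^2$ lie in $[r^2,\,r^2+(1+r/\tau)h^2]$. On $\{\rho>\tau/2\}$ we have $\tau+r\le3(\rho+\eta)$, and therefore

$$|f|\le\frac{3h^2(\rho+\eta)}{2\tau\sigma^2}.$$

By (14), Lemma C.2 applies with $\lambda=2q$, and $T\le e^{-\tau^2/600\sigma^2}$. Hence

$$D_q\big(\hat p_\epsilon^{k'}\big\|\hat p^k_\epsilon\big)\le\frac{16Kh^2}{\tau\sigma^2}+2e^{-\tau^2/600\sigma^2}. \tag{15}$$

Now assume the hypotheses of Theorem 4.1, and use the constants (12). Since $\tau/(64\sqrt q)$ is also a lower bound on the reach of $\mathcal M$, Lemma B.3 applies with this value once $\epsilon$ is small. With probability at least $1-\delta$, it gives the second inequality of (13), as well as

$$h^2\le\frac{\tau'^2}{128^2q}+4\epsilon\log\frac2{c_\mu\epsilon^{m/2}}.$$

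For small $\epsilon$ this implies (14) for $\tau'$, and also $e^{-\tau'^2/600\sigma^2}\le K/\tau$. Because $q\le\tau/(48K)$, all these smallness conditions hold below a threshold $\epsilon_1(d,d^*,\tau,c_\mu,K)$. Then (15), applied with $\tau'$ and $K'$, yields (5). Inequality (6) follows as in C.4. ∎

### D.2 Proof of Proposition 4.2

Let $\mathcal M$ be the union of the circles of radii $1$, $3$ and $5$ about the origin, with the uniform distribution. Its reach is $1$. On the annulus $A=\{6<\|x\|<6+K\}$, let $k_x$ be uniform on the two points $x$ and $2x/\|x\|$. Elsewhere let $k_x$ be the point mass at $x$. For $x\in A$, the two points are at distances $\|x\|-5\in(1,1+K)$ and $1$ from $\mathcal M$. So Assumption 3.3 holds with $K_{\max}=K$.

For $x\notin A$ we have $Y'=Y=x$. For $x\in A$ we have $1<r<1+K$. The level set $\{\rho=r\}$ is then the single circle of radius $5+r$, so $Y'=(5+r)x/\|x\|$.

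Let $P=\hat p_\epsilon^{k'}$ and $Q=\hat p^k_\epsilon$. Their unnormalised densities $e^{-\mathbb E\phi(Y')^2/2\sigma^2}$ and $e^{-\mathbb E\phi(Y)^2/2\sigma^2}$ equal $e^{-\phi^2/2\sigma^2}$ off $A$. On $A$, all three functions are at most $e^{-1/2\sigma^2}$. Both normalising constants are therefore $2\pi\sigma^2(1+o(1))$ as $K\to0$, where $\sigma^2=2\epsilon=2K^3$.

With probability $5/9$, we have $x_1=5u$ for a unit vector $u$. Almost surely no sample equals $u$ or $3u$, so

$$\gamma:=\min_i\|2u-x_i\|^2-1>0.$$

Let $U\subset A$ be the open disc with centre $(6+K/2)u$ and radius $K/2$. By (1), $\phi(y)^2$ is within $2\sigma^2\log N$ of $\min_i\|y-x_i\|^2$. So, uniformly over $x\in U$,

$$\mathbb E\phi(Y)^2\to1+\gamma/2,\qquad\mathbb E\phi(Y')^2\to1.$$

It follows that $\epsilon\inf_U\log(P/Q)\to\gamma/8$ and $\epsilon\log P(U)\to-1/4$. Restricting the integral that defines $D_q$ to $U$ gives

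$$D_q(P\|Q)\ge\inf_U\log\frac PQ+\frac{\log P(U)}{q-1}.$$

Since $q\to\infty$, we conclude that $\liminf_{K\to0}\epsilon D_q(P\|Q)\ge\gamma/8>0$. ∎
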